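# METASTABLE STATES AT THE SEMIDEFINITE THRESHOLD FOR CONSTRAINT EXPRESSIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\alpha_\psi$ be the integrality ratio of the basic semidefinite relaxation of the maximum ψ-satisfiability problem. We show, without any complexity assumption, that from a worst-case start the Metropolis algorithm needs exponential time to reach the ratio $\alpha_\psi+\varepsilon$. This holds for every finite set ψ of nonempty relations. The variables may carry labels from any fixed finite set, the clause scores and the temperature may be chosen after the formula is known, and one step may change a small constant fraction of the labels. A single sequence of regular formulas defeats all these choices.

For fixed scores, one trap works at all temperatures. The bound therefore extends to parallel tempering from a worst-case start. It also extends to simulated tempering from a uniformly random start, provided infinite temperature does not have exponentially small stationary probability.

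## 1. Introduction

For a finite set ψ of relations, let $\tau_\psi$ be the largest fraction of clauses that can be satisfied in every ψ-formula. The polynomial algorithm MAXMEAN* attains it [Lieberherr (1982)]. Having observed that local search does well in practice, [Lieberherr/Vavasis (1983)] compared the two methods and found that many local search algorithms do not even guarantee $\tau_\psi$.

Such a failure can often be repaired. One can optimize a different score, as in non-oblivious local search [Khanna et al. (1998)]. One can give the variables more states, enlarge the neighborhood, or accept losing moves at a positive temperature. We ask how much all these repairs together can achieve.

Today the standard of comparison is $\alpha_\psi$. It can be approached in polynomial time [Raghavendra/Steurer (2009)], and exceeding it is NP-hard under the Unique Games Conjecture [Raghavendra (2008)]. A proof of that conjecture has been announced [OpenAI (2026)]; we do not use it. NP-hardness would not give our theorem in any case. Our bound is unconditional and exponential, and it covers unique games, where subexponential algorithms beat the relaxation [Arora et al. (2010)].

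Local methods with vector states approach $\alpha_\psi$ for MAX CUT [Mei et al. (2017), Li/Erdogdu (2020)]. [Liu et al. (2024)] prove guarantees for Markov chains that do not mix, and ask how such chains compare with semidefinite programming. We prove that **every semidefinite gap produces a metastable state**, for every finite label set, every choice of scores and every temperature. As far as we know, no general connection of this kind has been published.

Earlier lower bounds for the Metropolis algorithm treat particular problems, such as cliques [Jerrum (1992)] and independent sets [Chen et al. (2023)]. Free energy barriers are a standard tool for planted random models [Bandeira et al. (2022)] and for tempering [Bhatnagar/Randall (2004)]. Our formulas are blow-ups of a one-coordinate version of the test in [Raghavendra (2008)], and resemble the planted instances of [Yoshida (2011)]. Replacing local random variables by global ones with matching second moments is also an idea from Raghavendra's work. Here that replacement is made to gain entropy, and a gluing lemma makes the resulting barrier uniform over unbounded scores.

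## 2. Generalized Satisfiability and Local Search

In this section we define the algorithms and state the main theorem.

Let ψ be a finite set of nonempty relations, of rank at most $k$, over a finite domain $D$. A ψ-formula $S$ is a nonempty finite sequence of clauses $R(x_1,\dots,x_r)$, with $R\in\psi$ and distinct variables $x_1,\dots,x_r$. Clauses may be repeated. $S$ is *regular* if all variables occur equally often. The largest fraction of clauses satisfied by an assignment is $\mathrm{opt}(S)$.

A *semidefinite solution* consists of a unit vector $u_0$, vectors $u_{x,a}$ for variables $x$ and values $a\in D$, and a distribution $\mu_C$ on the assignments to each clause $C$. For all $x,y$ in $C$, including $x=y$, we require

$$\langle u_{x,a},u_{y,b}\rangle=\mu_C(x=a,\ y=b),\qquad \langle u_{x,a},u_0\rangle=\mu_C(x=a).$$

Its value is the average over $C$ of the $\mu_C$-probability that $C$ is satisfied. The largest value is $\mathrm{sdp}(S)$. Put

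$$\tau_\psi=\inf_S \mathrm{opt}(S),\qquad \alpha_\psi=\inf_S\frac{\mathrm{opt}(S)}{\mathrm{sdp}(S)} .$$

A *labeling* σ gives each of the $n$ variables a label in $[L]=\{1,\dots,L\}$. A *potential* $w$ consists of arbitrary score functions $w_R:[L]^r\to\mathbb R$, one for each $R\in\psi$, where $r$ is the rank of $R$. It defines a total score and a Gibbs distribution

$$\Phi(\sigma)=\sum_{R(x_1,\dots,x_r)\text{ in }S}w_R(\sigma(x_1),\dots,\sigma(x_r)),\qquad \pi_w(\sigma)\propto e^{\Phi(\sigma)} .$$

Working at temperature $T$ means replacing $w$ by $w/T$. The following algorithm preserves $\pi_w$.

```
Algorithm METROPOLIS
Input: ψ-formula S, potential w, labeling σ.
 loop
    choose a variable x and a label i uniformly at random;
    σ' := σ with x relabeled i;
    with probability min(1, exp(Φ(σ') - Φ(σ))) do σ := σ'
 end
```

To turn a labeling into an assignment, choose a distribution on $D$ for each label, and let the variables draw their values independently according to their labels. Let $\mathrm{val}(S,\sigma)$ be the expected fraction of satisfied clauses under the best such choice.

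For $L=1$ this is the best biased random assignment, the idea behind MAXMEAN*. If the labels are the values in $D$, then $\mathrm{val}(S,\sigma)$ is at least the fraction satisfied by σ itself.

Let $\mathcal T$ be a nonempty set of labelings. Its boundary $\partial\mathcal T$ consists of the labelings outside $\mathcal T$ that differ from some member in at most $\gamma n$ variables. We call $\mathcal T$ a *γ-trap* for $w$ if

$$\pi_w(\partial \mathcal T)\le e^{-4\gamma n}\,\pi_w(\mathcal T).$$

**Theorem 2.1**

Let $S$ be a ψ-formula and $\varepsilon>0$. There are regular ψ-formulas $S_1,S_2,\dots$, where $S_N$ has $n=\Theta(N)$ variables and $O(n^k)$ clauses, such that $\mathrm{opt}(S_N)\ge \mathrm{sdp}(S)-\varepsilon$ and the following holds. Call σ *poor* if $\mathrm{val}(S_N,\sigma)\le\mathrm{opt}(S)+\varepsilon$.

1. For every $L$ there are $\gamma>0$ and $N_0$ such that, for $N\ge N_0$, every potential with $L$ labels has a γ-trap on $S_N$ consisting of poor labelings.
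2. For every potential $w$ there are $\gamma>0$ and $N_0$ such that, for $N\geq N_0$, one set of poor labelings is a γ-trap on $S_N$ for all potentials $\beta w$, $\beta\ge0$. This set contains all but a fraction $e^{-4\gamma n}$ of the labelings.

In part 1 the potential may depend on $N$, and its size is not restricted. The theorem is proved in sections 3 and 4 and applied to algorithms in section 5.

## 3. Construction of the Formulas

This section builds $S_N$ and reduces Theorem 2.1 to an inequality in a fixed number of dimensions.

### 3.1 The base formula

**Lemma 3.1**

There is a ψ-formula $B$ on a variable set $X$, with $\mathrm{opt}(B)\le\mathrm{opt}(S)+\varepsilon/2$, in which every variable occurs and any two clauses share at most one variable. Its clauses carry rational distributions $\mu_C$ of full support with the following properties.

a) The marginal $p_x$ of $\mu_C$ at $x$ does not depend on $C$. The average probability that $\mu_C$ satisfies $C$ is at least $\mathrm{sdp}(S)-\varepsilon$.

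b) There are $\kappa>0$ and a finitely supported random vector $(\xi_{x,a})_{x\in X,a\in D}$ of mean zero such that

$$\begin{aligned}
E\,\xi_{x,a}\xi_{y,b}&=\mu_C(x=a,y=b)-p_x(a)p_y(b)&&(x\ne y\text{ in }C),\\
E\,\xi_{x,a}\xi_{x,b}&=(1-\kappa)\,\big(p_x(a)1_{a=b}-p_x(a)p_x(b)\big).
\end{aligned}$$

*Proof.* Replace each variable of $S$ by $M$ clones, and each clause by $\Delta M$ copies on independent uniformly random clones. A fixed assignment to the clones satisfies an expected fraction at most $\mathrm{opt}(S)$. Take Δ to be a large constant. By Hoeffding's inequality and a union bound, with probability tending to 1 as $M\to\infty$ no assignment exceeds $\mathrm{opt}(S)+\varepsilon/4$.

The expected number of pairs of clauses with two common variables is bounded independently of $M$. Delete these clauses and all unused variables. Clones inherit the vectors of an optimal semidefinite solution. For large $M$ we thus obtain $B$ with the stated optimum and a solution of value at least $\mathrm{sdp}(S)-\varepsilon/2$.

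The uniform random assignment is also a semidefinite solution, whose vectors are indicator random variables. Mix it into ours with a small positive weight, taking convex combinations of the Gram matrices and of the distributions. Now every $\mu_C$ has full support. Put

$$K_{xa,yb}=\langle u_{x,a},u_{y,b}\rangle-p_x(a)p_y(b).$$

The constraints imply $\sum_a u_{x,a}=u_0$, so every block $K_{xy}$ has zero row and column sums. Moreover

$$z^TKz=\min_t\Big\|\sum_{x,a} z_{x,a}u_{x,a}-tu_0\Big\|^2$$

is concave in the Gram matrix. Because of the uniform part, it is positive unless $z$ is constant on each block.

Perturb the $\mu_C$ slightly to rational distributions with consistent marginals. Recompute the diagonal blocks of $K$ and the blocks belonging to clauses, and keep the others. The zero sums and the strict positivity persist, and a) holds.

Let $K'$ be the block diagonal part of $K$. For small κ the matrix $K-\kappa K'$ is positive semidefinite, so it equals some sum $\sum_{j=1}^J z_jz_j^T$. Take $\xi=\pm\sqrt J\,z_j$, with uniformly random sign and index. ∎

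### 3.2 The blow-up

Let $d_x$ be the number of clauses of $B$ containing $x$, and let $Q$ be a common denominator of the probabilities $\mu_C(a)$. For each $x\in X$ and $a\in D$, the formula $S_N$ has a *cell* $V_{x,a}$ of $Qd_xp_x(a)N$ variables.

For each clause $C=R(x_1,\dots,x_r)$ of $B$, each $a\in D^r$ and each choice of $v_j\in V_{x_j,a_j}$, include $R(v_1,\dots,v_r)$ with multiplicity

$$W\mu_C(a)\Big/\prod_j|V_{x_j,a_j}| .$$

Here $W$ is a constant multiple of $N^k$ that makes all multiplicities integers.

Each $C$ contributes $W$ clauses, and each variable occurs $W/(QN)$ times. So $S_N$ is regular. Giving the value $a$ to all of $V_{x,a}$ shows that $\mathrm{opt}(S_N)\ge\mathrm{sdp}(S)-\varepsilon$. The construction does not involve $L$ or $w$.

### 3.3 Profiles and free energy

Fix $L$. From now on, implied constants may depend on $L$ and on the data of Lemma 3.1.

A *profile* $m$ is a family of distributions $m_{x,a}$ on $[L]$. The profile of a labeling records the label frequencies in the cells. Put

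$$\bar m_x=\sum_a p_x(a)m_{x,a},\qquad h_{x,a}=m_{x,a}-\bar m_x,\qquad b(m)=\max_{x,a}\|h_{x,a}\|_1 .$$

The *bias* $b(m)$ measures how strongly the labels depend on the good assignment. A family $(e_x)_{x\in X}$ of distributions, such as $\bar m$, is regarded as a profile of bias zero. We call such profiles *unbiased*.

A *box* is a product set $A=\prod_xA_x\subseteq[L]^X$. The *support* of $m$ is the box $\prod_x\mathrm{supp}\,\bar m_x$.

The labels on a random clause contributed by $C$ have the distribution

$$\nu_C(m)=E_{a\sim\mu_C}\bigotimes_{x\in C}m_{x,a_x}.$$

We combine these distributions into one signed measure on $[L]^X$. Let $\mathcal I$ be the family of sets of variables contained in some clause of $B$, including the empty set. For an unbiased profile $e$ define

$$\nu^e(m)=\sum_{I\in\mathcal I}\ E\Big[\bigotimes_{x\in I}(m_{x,a_x}-e_x)\Big]\otimes\bigotimes_{x\notin I}e_x. \tag{1}$$

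The expectation uses $\mu_C$ for a clause containing $I$. That clause is unique if $|I|\ge2$, and its choice is irrelevant otherwise.

The marginal of (1) on a clause $C$ is $\nu_C(m)$. Indeed, the terms with $I\not\subseteq C$ vanish because the differences have total mass zero, and the remaining terms are the expansion of $\nu_C(m)$. Write $\nu(m)=\nu^{\bar m}(m)$. This measure lives on the support of $m$, and its terms with $|I|=1$ vanish.

A real function on $[L]^X$ is *local* if it is a sum of functions that each depend only on the variables of one clause. A *loss* is a local function with minimum 0. A *limit loss* is a pointwise limit of losses, with values in $[0,\infty]$. Every sequence of losses has a subsequence converging to a limit loss.

For a limit loss ℓ, put $\ell(m)=\langle\nu(m),\ell\rangle$ if ℓ is finite on the support of $m$, and $\ell(m)=\infty$ otherwise. With $\omega_x=d_x/\sum_yd_y$, define the entropy, the free energy, and the least unbiased free energy by

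$$H(m)=-\sum_{x,a,i}\omega_xp_x(a)\,m_{x,a}(i)\ln m_{x,a}(i),$$

$$G_\ell(m)=\ell(m)-H(m),\qquad g_\ell=\inf_{b(e)=0}G_\ell(e).$$

Since ℓ has a zero, $g_\ell$ is finite.

**Theorem 3.2**

Let $\delta_1>0$.

1. There is $\lambda>0$ such that every loss ℓ has a radius $\delta\in[\lambda,\delta_1]$ for which
$$G_\ell(m)\ge g_\ell+\lambda\quad\text{whenever }\ \delta/2\le b(m)\le\delta. \tag{2}$$
2. For every loss ℓ there are $\lambda>0$ and $\delta\in[\lambda,\delta_1]$ such that (2) holds for all the losses $\beta\ell$, $\beta\ge0$.

The proof is given in section 4.

*Proof of Theorem 2.1.* Take $\delta_1=\varepsilon/(2k)$. For $s\in[L]^X$ let $U(s)$ be $W/n$ times the total $w$-score of $s$ on $B$. Then $\ell=\max U-U$ is a loss, and a labeling of $S_N$ with profile $m$ has

$$\Phi(\sigma)=n\,(\max U-\ell(m)).$$

Take λ and δ from the corresponding part of Theorem 3.2. For part 2, note that changing β or $N$ only rescales ℓ. Let $\mathcal T$ consist of the labelings of bias less than $\delta/2$.

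*These labelings are poor.* We have $\|\nu_C(m)-\bigotimes_{x\in C}\bar m_x\|_1\le k\,b(m)\le\varepsilon/2$. Drawing labels independently from the $\bar m_x$ and converting them to values gives a random assignment to $B$. Hence $\mathrm{val}(S_N,\sigma)\le\mathrm{opt}(B)+\varepsilon/2\le\mathrm{opt}(S)+\varepsilon$.

*The boundary has small weight.* Each cell has $\Theta(n)$ variables, so changing $\gamma n$ labels changes the bias by $O(\gamma)$. If γ is small in terms of λ, every labeling in $\partial\mathcal T$ has bias in $[\delta/2,\delta]$.

The labelings have $n^{O(1)}$ different profiles. By the usual bounds on multinomial coefficients, each such profile $m$ belongs to between $n^{-O(1)}e^{nH(m)}$ and $e^{nH(m)}$ labelings. So (2) gives

$$\sum_{\sigma\in\partial\mathcal T}e^{\Phi(\sigma)-n\max U}\le n^{O(1)}e^{-n(g_\ell+\lambda)} .$$

*The set $\mathcal T$ has large weight.* Let the unbiased profile $e$ attain $g_\ell$. Round each $e_x$ independently to a distribution with entries in $\frac1N\mathbb Z$, preserving its expectation and changing no entry by more than $1/N$. To do this, divide a circle of length 1 into arcs of lengths $e_x(i)$ and count the points of a randomly rotated regular $N$-gon in each arc.

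Since $\ell(e)$ is multilinear, some outcome has no larger loss. Its entropy differs from $H(e)$ by $o(1)$, uniformly in ℓ. All cell sizes are multiples of $N$, so it is the profile of a labeling. Therefore

$$\sum_{\sigma\in\mathcal T}e^{\Phi(\sigma)-n\max U}\ge e^{-n(g_\ell+o(1))}.$$

If also $\gamma\le\lambda/8$, then $\mathcal T$ is a γ-trap for all $N$ beyond a bound that depends on the potential only through λ. Finally, by Hoeffding's inequality a uniform labeling lies outside $\mathcal T$ with probability $O(e^{-\Omega(\delta^2n)})$. Decreasing γ gives the last assertion of part 2. ∎

## 4. Analysis of the Free Energy

In this section we prove Theorem 3.2. Lemma 4.3 explains why a barrier exists, and is the only place where the vector ξ is used. The first two lemmas allow us to pass to infinite scores.

### 4.1 Gluing

**Lemma 4.1**

There are $\delta_0,\theta>0$ with the following property. If $b(m)\le\delta_0$, then some probability distribution ν on $[L]^X$ has the clause marginals $\nu_C(m)$ and satisfies $\nu\ge\theta\bigotimes_x\bar m_x$.

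*Proof.* By full support there is $\theta\in(0,1)$ such that, for every $C$,

$$\mu_C=\theta\bigotimes_{x\in C}p_x+(1-\theta)\mu'_C,$$

where $\mu'_C$ is a distribution with marginals $p_x$. Form (1) with the $\mu'_C$ in place of the $\mu_C$, and call the result $\nu'$. It suffices to choose $e$ so that $\nu'\ge0$, since then $\nu=\theta\bigotimes_x\bar m_x+(1-\theta)\nu'$ has the required properties.

Let $\eta=1/((L+1)|\mathcal I|)$ and $\delta_0=\eta^2$. Call a label $i$ *common* at $x$ if $\bar m_x(i)\ge\eta$, and *rare* otherwise. Let $e_x$ be $\bar m_x$ conditioned on the common labels. For common $i$,

$$|m_{x,a}(i)-e_x(i)|\le\eta^2+L\eta\,e_x(i)\le e_x(i)/|\mathcal I| .$$

For rare $i$ we have $e_x(i)=0$, and so $m_{x,a}(i)-e_x(i)\ge0$.

Evaluate $\nu'$ at $s\in[L]^X$, and let $Z$ be the set of variables at which $s$ is rare. Only terms with $I\supseteq Z$ contribute. If $Z\notin\mathcal I$ there are none.

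Otherwise the term $I=Z$ is a nonnegative number $t$. Any other term replaces at least one factor $e_x(s_x)$ by a factor of absolute value at most $e_x(s_x)/|\mathcal I|$. It uses the same distribution of $(a_x)_{x\in Z}$, and the factors belonging to $Z$ are nonnegative. Its absolute value is therefore at most $t/|\mathcal I|$. Hence $\nu'(s)\ge0$. ∎

**Lemma 4.2**

Let losses $\ell_j$ converge to a limit loss ℓ, and let $m_j\to m$ with $b(m_j)\le\delta_0$. If $G_{\ell_j}(m_j)\le g_{\ell_j}+o(1)$, then $G_\ell(m)\le g_\ell$.

*Proof.* For unbiased $e$ with $G_\ell(e)<\infty$ we have $G_{\ell_j}(e)\to G_\ell(e)$. Thus $\limsup g_{\ell_j}\le g_\ell$.

Take $\nu_j$ for $m_j$ from Lemma 4.1, and pass to a subsequence with $\nu_j\to\nu$. Since $\ell_j$ is local, $\ell_j(m_j)=\langle\nu_j,\ell_j\rangle$. All terms of this sum are nonnegative. So, with the convention $0\cdot\infty=0$,

$$\langle\nu,\ell\rangle\le\liminf\ell_j(m_j)\le g_\ell+H(m).$$

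As $\nu\ge\theta\bigotimes_x\bar m_x$, it follows that ℓ is finite on the support of $m$.

Both ν and $\nu(m)$ live on that support, and they have the same clause marginals. They give the same integral to each $\ell_j$, and hence to ℓ. Therefore $\ell(m)=\langle\nu,\ell\rangle\le g_\ell+H(m)$. ∎

### 4.2 Small bias raises the free energy

For a profile $m$ put

$$\chi=\sum_{x,a}\omega_xp_x(a)\sum_{i:\ \bar m_x(i)>0}\frac{h_{x,a}(i)^2}{\bar m_x(i)} .$$

By the Cauchy-Schwarz inequality, $\chi=\Omega(b(m)^2)$.

**Lemma 4.3**

For all $\rho,M>0$ there is $\delta>0$ with the following property. Suppose that a limit loss ℓ is at most $M$ on the support of $m$, that all nonzero entries of $\bar m$ are at least ρ, and that $0<b(m)\le\delta$. Then $G_\ell(m)>g_\ell$.

*Proof.* Write $b=b(m)$. Implied constants may also depend on ρ and $M$. Define

$$f_x=\sum_a\xi_{x,a}h_{x,a},\qquad e_x=\bar m_x+f_x .$$

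The vector $f_x$ has total mass zero, lives on the support of $\bar m_x$, and has size $O(b)$. For small δ, then, $e$ is a random unbiased profile. In particular $G_\ell(e)\ge g_\ell$ always.

Since $\sum_ap_x(a)h_{x,a}=0$, Lemma 3.1 gives $Ef_x=0$ and

$$E\,f_x\otimes f_y=E_{\mu_C}\,h_{x,a_x}\otimes h_{y,a_y}\qquad(x\ne y\text{ in }C), \tag{3}$$

$$E\,f_x(i)^2=(1-\kappa)\sum_ap_x(a)h_{x,a}(i)^2 . \tag{4}$$

The restriction of ℓ to the support of $m$ is local, because the local functions on a box form a closed linear space. Expand $\ell(e)=\langle\bigotimes_x(\bar m_x+f_x),\ell\rangle$ according to the set $I$ of variables at which $f_x$ is chosen, and take expectations. By locality the terms with $I\notin\mathcal I$ vanish. By $Ef_x=0$ and (3), the other terms with $|I|\le2$ agree with those of $\ell(m)$ given by (1). Hence

$$E\,\ell(e)=\ell(m)+O(b^3).$$

Taylor's formula and (4) give

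$$H(m)=H(\bar m)-\tfrac12\chi+O(b^3),\qquad E\,H(e)=H(\bar m)-\tfrac{1-\kappa}2\chi+O(b^3).$$

Therefore

$$G_\ell(m)=E\,G_\ell(e)+\tfrac\kappa2\chi+O(b^3)\ \ge\ g_\ell+\Omega(b^2)-O(b^3).$$

This exceeds $g_\ell$ when δ is small. ∎

**Lemma 4.4**

Let ℓ be a limit loss.

a) If an unbiased profile attains $g_\ell$, its support is maximal among the boxes on which ℓ is finite.

b) There is $\delta_\ell>0$ such that $G_\ell(m)>g_\ell$ whenever $0<b(m)\le\delta_\ell$.

*Proof.* a) Otherwise move a small mass $t$ to a new label of a larger such box. The loss changes by $O(t)$, while the entropy grows by $\Omega(t\ln(1/t))$. This lowers $G_\ell$, a contradiction.

b) Suppose that $0<b(m_j)\to0$ and $G_\ell(m_j)\le g_\ell$. Passing to a subsequence, all $m_j$ have the same support $A$, on which ℓ is finite, and they converge to an unbiased profile $e$.

The function $G_\ell$ is continuous on the profiles supported in $A$, so $e$ attains $g_\ell$. By a), its support is all of $A$. Thus the nonzero entries of $\bar m_j$ are bounded away from zero, and Lemma 4.3 gives a contradiction. ∎

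### 4.3 All potentials

*Proof of Theorem 3.2, part 1.* Suppose that for each $j$ the claim with $\lambda=1/j$ fails for a loss $\ell_j$. We may assume that $\ell_j$ converges to a limit loss ℓ. Put $\delta=\min(\delta_0,\delta_1,\delta_\ell)$.

For $j\ge1/\delta$ there is a profile $m_j$ with $\delta/2\le b(m_j)\le\delta$ and $G_{\ell_j}(m_j)<g_{\ell_j}+1/j$. A limit point $m$ has bias in $[\delta/2,\delta]$, and $G_\ell(m)\le g_\ell$ by Lemma 4.2. This contradicts Lemma 4.4 b). ∎

### 4.4 All temperatures

*Proof of Theorem 3.2, part 2.* Here implied constants may depend on ℓ. Let $\ell_\infty=\lim_{\beta\to\infty}\beta\ell$. It is zero where ℓ is zero and infinite elsewhere. We first show that for some $\delta'>0$,

$$G_{\beta\ell}(m)>g_{\beta\ell}\quad\text{for all }\beta\ge0\text{ and all }m\text{ with }0<b(m)\le\delta'. \tag{5}$$

Otherwise there are $\beta_j$ and $m_j$ with $0<b(m_j)\to0$ and $G_{\beta_j\ell}(m_j)\le g_{\beta_j\ell}$. We may assume that $\beta_j$ converges in $[0,\infty]$ and that $m_j\to e$. By Lemma 4.2, the unbiased profile $e$ attains the least unbiased free energy of $\lim\beta_j\ell$.

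If $\beta_j$ is bounded, then $e$ has full support by Lemma 4.4 a), and Lemma 4.3 gives a contradiction.

So let $\beta_j\to\infty$. By Lemma 4.4 a), the support $A$ of $e$ is a maximal box on which ℓ vanishes. Take $j$ large and drop the index. Let

$$t=\sum_{x,a}m_{x,a}([L]\setminus A_x)$$

be the mass outside $A$. It tends to zero, and we claim that it is exponentially small in β.

Fix labels $i_x\in A_x$. Obtain $m'$ from $m$ by moving the outside mass of each cell $(x,a)$ to $i_x$. Then $\ell(m')=0$.

The function $\ell(m)$ is a polynomial in $m$, and it equals $\ell(\bar m)+O(b(m)^2)$ by (1). Consider its derivative at $e$ when mass in cell $(x,a)$ moves from $i_x$ to a label $i\notin A_x$. This derivative is $p_x(a)$ times the mean of ℓ when $x$ has label $i$ and the other labels are drawn from $e$. It is positive because $A$ is maximal. These derivatives stay bounded away from zero near $e$, so integrating from $m'$ to $m$ gives $\ell(m)=\Omega(t)$.

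Put $H_A=\sum_x\omega_x\ln|A_x|$. The uniform profile on $A$ shows that $g_{\beta\ell}\le-H_A$. If $t>0$, then $H(m)\le H_A+O(t\ln(1/t))$, so $G_{\beta\ell}(m)\le g_{\beta\ell}$ implies $\beta t=O(t\ln(1/t))$. In all cases $t\le e^{-\Omega(\beta)}$, as claimed.

Now compare $m$ with $\bar m$. By the definition of χ,

$$|h_{x,a}(i)|=O\big(\sqrt{\bar m_x(i)\,\chi}\,\big).$$

Every term of $\ell(m)-\ell(\bar m)$ given by (1) has at least two factors $h$. Every point where $\ell\ne0$ has a label outside $A$, and that label has $\bar m$-probability at most $t$. Hence

$$|\ell(m)-\ell(\bar m)|=O(\sqrt t\,\chi).$$

On the other hand, $H(\bar m)-H(m)$ is the sum of the relative entropies of $m_{x,a}$ with respect to $\bar m_x$, with weights $\omega_xp_x(a)$. The ratios $m_{x,a}(i)/\bar m_x(i)$ are at most $1/p_x(a)$. On a bounded interval of nonnegative $z$ we have $z\ln z-z+1=\Omega((z-1)^2)$. Thus $H(\bar m)-H(m)=\Omega(\chi)$, and for large $j$

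$$G_{\beta\ell}(m)-g_{\beta\ell}\ \ge\ G_{\beta\ell}(m)-G_{\beta\ell}(\bar m)\ \ge\ \big(\Omega(1)-O(\beta\sqrt t)\big)\chi>0 .$$

This contradiction proves (5).

Put $\delta=\min(\delta_0,\delta_1,\delta',\delta_{\ell_\infty})$. If no λ works, there are $\beta_j$ and $m_j$ with $\delta/2\le b(m_j)\le\delta$ and $G_{\beta_j\ell}(m_j)<g_{\beta_j\ell}+1/j$. Apply Lemma 4.2 to a convergent subsequence. The result contradicts (5) if $\beta_j$ has a finite limit, and Lemma 4.4 b) for $\ell_\infty$ otherwise. ∎

## 5. Limitations of Local Search

We now convert traps into running time bounds by the standard bottleneck argument.

Choose $S$ with $\mathrm{opt}(S)/\mathrm{sdp}(S)$ close to $\alpha_\psi$, and then choose ε small. The poor labelings of $S_N$ then have approximation ratio at most $\alpha_\psi+\varepsilon'$, for any prescribed $\varepsilon'>0$.

We say that a process *stays poor* if, with probability at least $1-e^{-\gamma n}$, all labelings it holds during the first $e^{\gamma n}$ steps are poor. Throughout, $N$ is large.

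### 5.1 One temperature

**Corollary 5.1**

Let γ be as in part 1 of Theorem 2.1, and let $w$ be any potential with $L$ labels. Consider a finite Markov chain whose state is a labeling of $S_N$, possibly with auxiliary data. Suppose that a step changes at most $\gamma n$ labels, and that some stationary distribution Π has the marginal $\pi_w$ on labelings. Then there is a starting state from which the chain stays poor.

*Proof.* Start from Π conditioned on $\sigma\in\mathcal T$. At every time the distribution of the state is at most $\Pi/\pi_w(\mathcal T)$. So the probability of being in $\partial\mathcal T$ at a given time is at most $e^{-4\gamma n}$. The first exit from $\mathcal T$ lands in $\partial\mathcal T$. Sum over the steps, and fix a starting state by averaging. ∎

The chain need not be reversible. The corollary covers METROPOLIS, the heat bath algorithm, and exact resampling of blocks of $\gamma n$ variables.

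It also covers METROPOLIS at temperature zero, where ties are accepted. For fixed $N$ that chain is the limit of the chains for $\beta w$ as $\beta\to\infty$, and some starting state works for arbitrarily large β.

### 5.2 Tempering

Fix $w$ and numbers $\beta_1,\dots,\beta_M\ge0$, which may depend on $N$.

*Simulated tempering* moves on pairs $(\sigma,j)$. It preserves a distribution $\Pi(\sigma,j)=q_j\pi_{\beta_jw}(\sigma)$, where the usual target is $q_j=1/M$.

*Parallel tempering* holds $M$ labelings and preserves $\prod_j\pi_{\beta_jw}$. A step either permutes the labelings or updates them.

In both methods we allow an update to change up to $\gamma n$ labels in each labeling.

**Corollary 5.2**

Let γ be as in part 2 of Theorem 2.1.

a) If $\beta_1=0$ and $q_1\ge e^{-\gamma n}$, simulated tempering stays poor when started at level 1 from a uniformly random labeling.

b) If $M\le e^{\gamma n}$, parallel tempering stays poor from some starting state.

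*Proof.* a) The initial distribution is at most $\Pi/q_1$, and hence so is every later one. The labeling therefore lies in $\partial\mathcal T$ at a given time with probability at most $e^{-3\gamma n}$. It starts outside $\mathcal T$ with probability at most $e^{-4\gamma n}$. Sum over the steps.

b) Start from the product distribution conditioned on $\mathcal T^M$. The first exit lands in $(\mathcal T\cup\partial\mathcal T)^M\setminus\mathcal T^M$. At a given time this set has probability at most $(1+e^{-4\gamma n})^M-1\le2e^{-3\gamma n}$. Sum over the steps and fix a starting state by averaging. ∎

### 5.3 Sparse formulas

For temperatures at least proportional to the average degree, linearly many clauses suffice.

**Corollary 5.3**

Fix $w$ and $T_0>0$, and take γ and $\mathcal T$ from part 2 of Theorem 2.1. There is a constant Δ such that, for large $N$, some formula $S'$ consisting of $\Delta n$ clauses of $S_N$ has the following properties.

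- $\mathrm{opt}(S')\ge\mathrm{sdp}(S)-2\varepsilon$.
- $\mathrm{val}(S',\sigma)\le\mathrm{opt}(S)+2\varepsilon$ for all $\sigma\in\mathcal T$.
- $\mathcal T$ is a $(\gamma/2)$-trap on $S'$ for $w/T$, for every $T\ge T_0\Delta$.

*Proof.* Draw the clauses independently and uniformly. Given $\zeta>0$, choose Δ large, and apply Hoeffding's inequality with a union bound over the $L^n$ labelings. With high probability, for every labeling, the fraction of clauses having a given relation and label tuple changes by at most ζ. So does the fraction satisfied by the good assignment. For small ζ this gives the first two properties.

Put $\beta=\Delta n/(T|S_N|)$, where $|S_N|$ is the number of clauses of $S_N$. The score of $w/T$ on $S'$ differs from that of $\beta w$ on $S_N$ by $O(\zeta n/T_0)$, which is at most $\gamma n$ for small ζ. So the ratio of the weights of $\partial\mathcal T$ and $\mathcal T$ is at most $e^{2\gamma n}e^{-4\gamma n}$, as required. ∎

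### 5.4 Examples

*MAX CUT.* Here $\alpha_\psi=0.878\ldots$ [Goemans/Williamson (1995), Feige/Schechtman (2002)]. By Corollary 5.1, for no fixed number of labels does METROPOLIS guarantee the ratio 0.879 on regular multigraphs from every start in $2^{o(n)}$ steps. This remains true if the scores and the temperature are tuned to the graph.

*Cases where MAXMEAN\* is not beaten.* Suppose that every relation in ψ supports a distribution whose coordinates are uniform and pairwise independent, the condition of [Austrin/Mossel (2009)]. The vectors of the uniform random assignment then give $\mathrm{sdp}(S)=1$ for every $S$. Our traps hold the search to a value of at most $\tau_\psi+\varepsilon$ on formulas that are $(1-\varepsilon)$-satisfiable.

One example is SET SPLITTING with sets of size $r\ge4$, where $\tau_\psi=1-2^{1-r}$. For the distribution, take uniform bits conditioned on the first four having odd parity.

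## Conclusion

With a fixed number of labels, a worst-case start and subexponential time, no choice of clause scores or temperature lets the Metropolis algorithm improve on semidefinite programming. The reason is that a weak correlation with the good assignment can be imitated, at a smaller cost in entropy, by labelings that ignore that assignment.

The constant γ comes from compactness and is not explicit. The formulas $S_N$ have a bounded number of variable types and are easy for other methods. We have not proved the bound for simulated annealing with a prescribed cooling schedule from a random start. That process can be far from every Gibbs distribution, and we leave it as an open problem.
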